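# Learning while Experimenting with Many States: Optimal No-News Beliefs Can Approximate Any Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent works a single exponential risky arm and may buy tests that conclusively confirm or refute it. With two states, Damiano, Li and Suen find that, absent news, the agent either quits or reaches a stationary belief. I show that with more states, and tests that can each bring both kinds of news, the belief about why the arm might be bad can approximate any dynamics. Take any continuous law of motion in $n$ dimensions, any proper closed quitting region and any tolerance. There is an open set of finite test menus on $n+3$ states under which, from an open set of priors and on a slow time scale, every optimal policy follows that law and that region within the tolerance. Perpetual cycles are therefore robust. For a specially chosen menu on a larger finite state space, no algorithm can decide from the prior whether the agent ever gives up. If instead all tests bring only bad news, or all bring only good news, then with any number of states the agent quits or her belief converges.

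*JEL classification.* C61, D83

*Keywords.* Exponential bandits, information acquisition, belief cycles, indeterminacy, undecidability.

## 1. Introduction

Exponential bandits (Keller, Rady and Cripps, 2005) are tractable because news is conclusive. A policy need only say what to do while nothing has happened, so the problem reduces to one deterministic path of beliefs. In the standard models this path is simple. It runs into a stopping threshold, or it comes to rest where opposing sources of information cancel, as in Klein and Rady (2011) and Che and Mierendorff (2019).[^1]

Damiano, Li and Suen (2017), henceforth DLS, let an agent pay for information while she works a risky arm. In their two-state model both outcomes occur. She may give up in finite time, or she may continue perpetually at a stationary belief. DLS close by asking which information should be acquired, and when, if there are more states, for instance if a new product has several uncertain features.

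This paper shows that no general answer of the two-state kind exists. I keep their payoffs, their single arm and their conclusive news. The changes are that there are several ways for the arm to be good or bad, and a finite menu of tests that differ in cost and in sensitivity to these states. A test may bring either positive or negative news, like the joint information acquisition in DLS.

The main result, Proposition 1, uses two good states and $n+1$ bad ones. Prescribe any continuous law of motion for the odds among the bad states, and any proper closed set of such beliefs at which the agent is to quit. There is an open set of menus under which every optimal policy carries out the prescription to any given accuracy, uniformly over an infinite horizon. The arm and the discount rate are arbitrary. The prior over bad states is unrestricted, while its two remaining coordinates must lie in given intervals. Five states suffice for a belief that cycles forever, and six for one that tracks the Lorenz equations.

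The difficulty is that the same news rates determine both which test is attractive and where the belief goes. The agent favors tests that are sensitive to likely states, and silence then makes those states less likely. To work against this restoring force there is only one instrument. The cost of running the arm is wasted in bad states and not in good ones, so her willingness to pay for speed depends on her optimism, which is a single number. The construction uses that number as a switchboard. Prices make each level of optimism select its own family of tests. Her own choices then sweep optimism through all the levels, slowing down only where the selected family moves her other beliefs as prescribed.

Section 4 contains two further results. First, with independent features and an exactly specified menu, the errors are small enough for the no-news path to run an unbounded computation. Whether the optimal policy is perpetual is then undecidable (Proposition 2). Second, both kinds of news are needed. If all tests are negative, or all are positive, the agent quits or her belief converges (Proposition 3).

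The closest precedent for Proposition 1 is the indeterminacy theorem of Boldrin and Montrucchio (1986) for optimal growth. They choose the payoff function freely and require heavy discounting. Here only costs and news rates are chosen, but I borrow their use of near-myopia: news arrives quickly relative to the drift of beliefs. The prescribed dynamics therefore unfold over long and improbable spells without news. Belief cycles are known under misspecified priors (Nyarko, 1991; Fudenberg, Romanyuk and Strack, 2017) and with a changing state (Barilla, 2025). Here the prior is correct and the state is fixed. Andrade, Frongillo and Piliouras (2021, 2022) obtain arbitrary dynamics and undecidability for replicator dynamics in games, where the updating rule is imposed and there is no dynamic optimization.[^2]

[^1]: For many-dimensional uncertainty, Liang, Mu and Syrgkanis (2022) obtain simple optimal attention rules in a Gaussian model, under conditions on the prior.

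[^2]: Planning with a hidden state that changes over time is undecidable (Madani, Hanks and Condon, 2003). Models with a fixed hidden state have been studied as a more tractable class (Raskin and Sankur, 2014; Bordais and Raskin, 2026). That piecewise constant vector fields can compute is due to Asarin, Maler and Pnueli (1995). Lemma 7 is a version of their idea that tolerates the errors arising here.

## 2. Model

The state $\theta$ lies in a finite set $\Theta=\mathcal G\cup\mathcal B$, and the prior $p$ has full support. The risky arm has flow cost $c>0$. It succeeds at rate $\lambda$ in the good states $\mathcal G$ and never in the bad states $\mathcal B$. Success pays $\pi>c/\lambda$ and ends the problem. Quitting is irreversible and pays zero. The discount rate is $r\ge0$; DLS take $r=0$.

A *menu* consists of tests $j=1,\dots,J$, with flow costs $k_j>0$ and news rates $\alpha_{\theta j}\ge0$. Let $j=0$ denote no test, with zero cost and zero rates. While working the arm, the agent divides a unit of attention $u=(u_0,\dots,u_J)$. She pays $\sum_ju_jk_j$ and receives news at rate $\sum_ju_j\alpha_{\theta j}$. News reveals whether $\theta$ is good or bad. After negative news she quits. After positive news she works the arm until it succeeds, which is worth $L=(\lambda\pi-c)/(\lambda+r)$.

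A policy is a measurable path $u(\cdot)$ and a quitting time $T\in[0,\infty]$, followed until success or news. It is *perpetual* if $T=\infty$. Define
$$a_{\theta j}=r+\lambda\mathbf 1_{\mathcal G}(\theta)+\alpha_{\theta j},\qquad C_{\theta j}=k_j+c\mathbf 1_{\mathcal B}(\theta),\qquad S_\theta(t)=\exp\Big(-\int_0^ta_\theta\cdot u\Big).$$
The no-news belief is $\mu_\theta(t)\propto p_\theta S_\theta(t)$, and $\gamma=\mu(\mathcal G)$ is the agent's optimism. Since $\lambda\pi-c=(\lambda+r)L$, her payoff is $L\,p(\mathcal G)-\sum_\theta p_\theta R_\theta$, where
$$R_\theta=\int_0^TS_\theta\,(C_\theta\cdot u)\,dt+L\,\mathbf 1_{\mathcal G}(\theta)S_\theta(T)\tag{1}$$
is her *regret* in state $\theta$. Write $R_\theta(t)$ for the regret of the continuation policy from date $t$.

## 3. Analysis

Only the following properties of optimal policies are needed. Their proof is in the appendix.

**Lemma 1.** *An optimal policy exists. Along any optimal policy:*

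*(i) for almost every $t<T$, each $j$ with $u_j(t)>0$ minimizes $\psi_j=\sum_\theta\mu_\theta(t)\big(C_{\theta j}-a_{\theta j}R_\theta(t)\big)$ and has $\psi_j\le0$;*

*(ii) $\gamma/(1-\gamma)\ge c/(\bar aL)$ for all $t<T$, where $\bar a=\max a_{\theta j}$.*

### 3.1. Nearly identical tests

Fix $\rho>\max\{30(\lambda+r),\,12c/L\}$. The *baseline test* costs $c$ and has $a_{\theta j}=\rho$ in every state, so under it the no-news belief does not move. All tests constructed below are close to the baseline. In particular $\rho/2\le a_{\theta j}\le2\rho$ and $k_j\le2c$. Using one test forever then has regret at most $6c/\rho$, so $\sum_\theta\mu_\theta R_\theta(t)\le6c/\rho$ along an optimal policy.

Measure optimism by
$$w=100\log\frac{\gamma}{2(1-\gamma)}.$$
Then $w\ge-50$ implies $\gamma>1/2$, and $w\le50$ implies $\gamma<4/5$. Three facts follow.

- **(F1)** The agent does not quit when $w\ge-50$, because quitting has regret $\gamma L>6c/\rho$.
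- **(F2)** She sets $u_0=0$ when $w\le50$, because $\psi_0\ge c/5-6c(\lambda+r)/\rho>0$.
- **(F3)** There is an integer $K\ge4$, depending only on $c/(\rho L)$, such that $w>-4K$ for all $t<T$. This is Lemma 1(ii).

For the rest of Section 3 there are two good states, $\omega=0,1$, and $n+1$ bad states or *flaws*, $i=0,\dots,n$. Let $q_i$ be the probability of flaw $i$ conditional on $\mathcal B$. Thus $q=(q_1,\dots,q_n)$ lies in $\Delta=\{q\ge0:\sum_{i\ge1} q_i\le1\}$. Let $\zeta$ be the probability of $\omega=1$ conditional on $\mathcal G$. Put
$$x_i=\log\frac{q_i}{q_0},\qquad z=100\log\frac{\zeta}{1-\zeta},\qquad\chi=\frac{\gamma}{2-\gamma}.$$
The belief is described by $(w,z,x)$, and $\chi$ is an increasing function of $w$. A prior is *admissible* if $0\le w\le1/2$ and $2\le z\le5$. An example is $\gamma=2/3$ and $\zeta=0.51$, with any $x$.

A *design* lists, for each test $j$, numbers $f_j$ and $g_j$, a vector $v_j\in\mathbb R^n$ and an affine function $\ell_j$. Choose $b_j$ and $\kappa_j$ so that
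$$b_j-\frac{f_j\chi}{100}-\frac{\kappa_j\rho(1+\chi)}{2c}=\ell_j(\chi)\quad\text{for all }\chi.$$
For small $\varepsilon>0$, and with $v_{j0}=0$, set
$$k_j=c+\varepsilon\kappa_j,\qquad a_{\theta j}=\rho+\varepsilon y_{\theta j},\qquad y_{\theta j}=\begin{cases}b_j-(f_j+g_j\omega)/100&\text{in good state }\omega,\\ b_j-v_{ji}&\text{in bad state }i.\end{cases}\tag{2}$$
An *$\varepsilon$-menu* is any menu whose costs and rates differ from these by less than $\varepsilon^2$. Such menus form a nonempty open set.

From now on, except in Section 4.2 and the proof of Lemma 1, one unit of time is $1/\varepsilon$ units of calendar time. By Bayes' rule, test $j$ moves the belief according to
$$\dot x=v_j,\qquad\dot z=g_j,\qquad\dot w=f_j+g_j\zeta-100\,v_j\cdot q,\tag{3}$$
up to $O(\varepsilon)$. Mixtures of tests average these velocities. Define the *score* of test $j$ as
$$I_j=\ell_j(\chi)-(1-\chi)\,v_j\cdot q-\frac{\chi}{100}\,g_j\zeta.\tag{4}$$
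Let $T'=T-\sqrt\varepsilon$.

**Lemma 2.** *Fix a design and $\beta>0$. For all small $\varepsilon$, the following holds for every $\varepsilon$-menu, prior and optimal policy. At almost every $t<T'$ with $w(t)\le49$, all attention goes to tests whose score is within $\beta$ of the highest.*

*Proof.* Tests raise $w$ at a bounded rate, and not testing lowers it. Hence $w\le50$ on $[t,t+\sqrt\varepsilon]$, and $u_0=0$ there by (F2). Let $\bar R_\theta$ be $c/\rho$ in good states and $2c/\rho$ in bad ones, so that $C_{\theta j}=(\bar R_\theta+O(\varepsilon))a_{\theta j}$ for $j\ge1$. Then
$$R_\theta(t)=(\bar R_\theta+O(\varepsilon))(1-\sigma_\theta)+\sigma_\theta R_\theta(t+\sqrt\varepsilon),\qquad\sigma_\theta=\frac{S_\theta(t+\sqrt\varepsilon)}{S_\theta(t)}\le e^{-\rho/(2\sqrt\varepsilon)}.$$
Let $\mathbb E$ denote expectation under $\mu(t)$. By Bayes' rule, $\mathbb E[\sigma_\theta R_\theta(t+\sqrt\varepsilon)]\le(6c/\rho)\,\mathbb E\sigma_\theta$. So $\mathbb E|R_\theta(t)-\bar R_\theta|\to0$ uniformly as $\varepsilon\to0$. Apart from a term common to all tests,
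$$\psi_j/\varepsilon=\kappa_j-\mathbb E[y_{\theta j}\bar R_\theta]+o(1).$$
Now $\mathbb E\bar R_\theta=2c/(\rho(1+\chi))$, and weighting the belief by $\bar R_\theta$ gives $\mathcal G$ probability $\chi$. The right side therefore equals $-I_j\,\mathbb E\bar R_\theta+o(1)$. Lemma 1(i) completes the proof. ∎

The restoring force is visible in (4): a test is penalized for raising the odds of states that are already likely. But $\ell_j$ can be chosen independently of $f_j$. How a test moves optimism and how optimism affects its appeal are thus separate choices.

### 3.2. Optimism as a switchboard

A *plan* is a finite list of *anchors* $q^s\in\Delta$, each with a velocity $v^s\in\mathbb R^n$. Anchors $s=1,\dots,m$ are *working*, and any others are *exits*. There is at least one working anchor, and by repeating it we may take $m\ge3$. With $|\cdot|$ the Euclidean norm, define
$$D_s(q)=|q-q^s|^2-\min_\tau|q-q^\tau|^2.$$
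Anchor $s$ is *$\eta$-near* if $D_s(q)\le\eta$. The aim is to make $x$ move with the velocity of a near anchor, and to make the agent quit at the exits.

#### 3.2.1. The menu

Fix $\eta\in(0,1]$. With $\|\cdot\|$ the maximum norm, put
$$h=\eta/2,\qquad\bar v=3+\max_s\|v^s\|,\qquad\delta=\frac1{50K},\qquad\nu=200(\bar v+K).$$
Give working anchor $s$ the optimism level $w_s=(s-1)/(m-1)$, and let $\chi_s$ be the corresponding value of $\chi$. Set $w_0=-\infty$ and $w_{m+1}=\infty$. Choose $d\in(0,1)$ such that, whenever $|w-w_s|\le d$, $\chi$ is strictly closer to $\chi_s$ than to any other $\chi_{s'}$. Two large constants, $H\ge\nu$ and $M$, are chosen below in that order.

A test is labelled by a *level* $s\le m$, a *report* $\tau$ that may be any anchor, and one of four *modes*.

| Mode | Levels | $f$ | $g$ | $\zeta^\circ$ |
|---|---|---|---|---|
| up | all | $\nu$ if $\tau=s$, otherwise $2H$ | $h$ | $1/2$ |
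| down | all | $-\nu$ if $\tau=s$, otherwise $-2H$ | $-h$ | $1/2$ |
| top turn | $m$ | $4H$ | $2H$ | $\zeta$ at $z=4$ |
| bottom turn | $1$ | $-4H$ if $\tau$ is working, otherwise $-3KH$ | $-2H$ | $\zeta$ at $z=-4$ |

Up and down tests with $\tau=s$ are *slow*, and all other tests are *fast*. Bottom turns that report an exit are *deep*, and the other turns are *ordinary*. Each test has $v=v^s+2(q^s-q^\tau)$ and score
$$I=M(2\chi_s\chi-\chi_s^2)+(1-\chi)\big[-v^s\cdot q+D_s-D_\tau-h\mathbf 1_{\rm fast}\big]+\frac{\chi}{100}\,g(\zeta^\circ-\zeta).\tag{5}$$
The bracket equals $-v\cdot q$ plus a constant, so (5) has the form (4) and defines a design. Its first two terms contain quadratic scoring rules (Brier, 1950). The level reveals the agent's optimism, and the report reveals her belief about flaws.

For small $\varepsilon$, (3) gives $\|\dot x\|\le\bar v$ for all tests, together with the following bounds:
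$$\begin{aligned}&\text{up: }0\le\dot z\le\delta\dot w;\qquad\text{down: }\delta\dot w\le\dot z\le0;\qquad\text{slow: }|\dot w|\le2\nu;\qquad\text{fast: }|\dot w|\ge H;\\&\text{top turn: }\dot z\ge H;\qquad\text{bottom turn: }\dot z\le-H;\\&\text{ordinary turn: }1\le\dot w/\dot z\le4;\qquad\text{deep turn: }K\le\dot w/\dot z\le2K.\end{aligned}\tag{6}$$

**Lemma 3.** *Take $H$ large, then $M$ large, then $\varepsilon$ small. At almost every $t<T'$ with $w\le49$, any test in use under an optimal policy satisfies the following.*

*(i) $w_{s-1}+d<w<w_{s+1}-d$.*

*(ii) If it is slow, $D_s\le5h/4$. If it is fast, $D_\tau\le h/4$. If it is a fast up or down test, $D_s\ge3h/4$.*

*(iii) An up test has $z<1$, a down test $z>-1$, a top turn $z<5$, and a bottom turn $z>-5$.*

*(iv) If $s=m$ and $z\le3$, or if $s=1$ and $z\ge-3$, it is a turn.*

*Proof.* Since $-4K<w\le49$, both $\chi$ and $1-\chi$ are bounded away from zero. Apply Lemma 2 with a small $\beta\le1$.

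Compare tests with the same level and report. The score of up minus that of down is $\chi h(1-2\zeta)/100$, which gives the first two claims of (iii) for small $\beta$. The score of a turn minus that of an up or down test is $\chi g(\zeta^\circ-\zeta)/100$, with $|g|=2H$, plus a term bounded independently of $H$. For large $H$ this gives the rest of (iii), and (iv).

Next compare tests with the same level and mode. For small $\beta$, the report minimizes $D_\tau+h\mathbf 1_{\rm fast}$ to within $h/8$. The minimum is $\min\{D_s,h\}$ for up and down tests and $h$ for turns. This gives (ii).

Finally, if $w\le w_{s-1}+d$, the first term of (5) is higher at level $s-1$ than at level $s$ by at least a fixed positive multiple of $M$. The other terms are bounded independently of $M$, so level $s$ is not used. The case $w\ge w_{s+1}-d$ is symmetric. ∎

By (i), only level $s$ is used when $|w-w_s|\le d$. Only level $1$ is used when $w\le d$, and level $m$ is not used when $w\le1/2+d$. The mirror statements also hold.

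#### 3.2.2. The sweep

Optimism now moves back and forth across the levels, and the sign of $z$ records its direction. Call the integral of the attention given to fast tests *fast time*.

**Lemma 4.** *From an admissible prior, $w\le43$ on $[0,T')$. This interval divides into alternating lower and upper half-cycles, the last possibly incomplete, with the following properties.*

*(i) Each half-cycle contains at most $24K/H$ of fast time.*

*(ii) A complete lower half-cycle takes $w$ below $-4$ and back to $1/2$, and uses an ordinary bottom turn. A complete upper half-cycle takes $w$ above $5$ and back to $1/2$.*

*(iii) If no deep turn is used, $w\ge-42$ throughout.*

*Proof.* We argue up to the first time $w$ reaches $49$, and find that it never does. By Lemma 3(iii) and (6), $z$ cannot rise when $z\ge5$ or fall when $z\le-5$. So $|z|\le5$. A lower half-cycle starts with $w\in[0,1/2]$ and $z\in[2,5]$, and has three parts.

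*Descent.* While $z>1$ and $w<1/2+d$, only down tests and bottom turns are used. They have $\dot w\le\dot z\le0$. Hence $z\ge3/2$ until $w$ reaches $0$, and this part takes at most $1/(2H)$ of fast time.

*Turn.* From then until $z=-3$, only bottom turns are used, by Lemma 3(i) and (iv). The fall in $z$ is between $4.5$ and $8$, so this part lasts at most $8/H$. It ends with $-16K\le w\le-4.5$, and with $w\ge-32$ if no deep turn was used. Using only deep turns would give $w\le-4.5K$, contrary to (F3).

*Return.* This part lasts until $w=1/2$. While $z<-1$, only up tests and bottom turns are used. Let $A$ be the cumulative fall in $z$ due to turns in this part, and $B$ the cumulative rise in $w$ due to up tests. By (6),
$$-5\le z\le-3+\delta B-A,\qquad\tfrac12\ge w\ge-16K+B-2KA.$$
Thus $A\le2+\delta B$ and $(1-2K\delta)B\le20K+1/2$. It follows that $B\le21K$, $A\le2.5$ and $z\le-2.5$, so the condition $z<-1$ never fails. This part takes at most $(A+B)/H$ of fast time. Without deep turns, $w\ge-32-4A\ge-42$.

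Total fast time is at most $(11+21K)/H\le24K/H$. If the half-cycle ends, it does so with $w=1/2$ and $z\in[-5,-2]$. An upper half-cycle is the mirror image under $(w,z)\mapsto(1-w,-z)$, with no deep turns, so it has $w\le43$. Speeds are bounded, so a bounded interval meets finitely many half-cycles. ∎

### 3.3. Arbitrary belief dynamics

The sweep is slow only at the levels of near anchors. Almost all the time is therefore spent there.

**Lemma 5.** *For every plan and $\eta\in(0,1]$, the constants can be chosen so that, for every $\varepsilon$-menu, admissible prior and optimal policy:*

*(i) there is a measurable $v(t)$, in the convex hull of the velocities of the anchors that are $\eta$-near at $q(t)$, such that $\int_t^{t'}\|\dot x-v\|\le\eta(1+t'-t)$ for all $t\le t'<T$;*

*(ii) if at some $t<T$ all $\eta$-near anchors are exits, then $T\le t+\eta$;*

*(iii) if no exit is $\eta$-near at any $t<T$, then no deep turn is used, $T=\infty$, and $1/2<\gamma<4/5$ throughout.*

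*Proof.* Let $\operatorname{len}(t,t')$ be the $\ell^1$ length of the path of $q$ on $[t,t']$. It is at most $2n\bar v(t'-t)$. Call a subinterval of $[0,T')$ a *window* if this length is at most $h/16$. Each $D_s$ is $2$-Lipschitz in the $\ell^1$ norm, so it changes by at most $h/8$ in a window. Consider a window of duration $\Delta t$.

Suppose some working anchor has $D_s\le h/2$ at the start. Then $D_s<3h/4$ throughout, so no fast up or down test of level $s$ is used. If $w_s\le1/2$, each complete lower half-cycle in the window must raise $w$ from $w_s-d$ to $w_s$ by slow tests, which takes at least $d/(2\nu)$. If $w_s\ge1/2$, the mirror statement holds for upper half-cycles. So the window meets at most $3+4\nu\Delta t/d$ half-cycles.

Suppose instead that all working anchors have $D_s>h/2$ at the start. Then they have $D_s>h/4$ throughout, so no ordinary bottom turn is used. The window contains no complete lower half-cycle, and meets at most three half-cycles.

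Dividing $[t,t']\subset[0,T')$ into windows and using Lemma 4(i), we obtain
$$\text{fast time in }[t,t']\le\frac{24K}{H}\left(3+\frac{48}{h}\operatorname{len}(t,t')+\frac{4\nu}{d}(t'-t)\right).\tag{7}$$
None of $K,h,\nu,d,\bar v$ depends on $H$.

Define $v(t)$ by assigning the attention on each slow test to its $v^s$, and the attention on fast tests to the velocity of a nearest anchor. By Lemma 3(ii), only $\eta$-near anchors receive weight. Moreover $\|\dot x-v\|$ is at most $2\bar v$ times the attention on fast tests, plus $O(\varepsilon)$. After $T'$ use a nearest anchor, which adds at most $2\bar v\sqrt\varepsilon$ to the integral. Thus (7) gives (i) for large $H$ and small $\varepsilon$.

For (ii), let $t_1=t+h/(32n\bar v)$. On $[t,t_1]$ all working anchors have $D_s>5h/4$. If $t_1<T'$, this whole interval is fast time, contrary to (7) for large $H$. So $T\le t_1+\sqrt\varepsilon\le t+\eta$.

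For (iii), Lemma 3(ii) excludes deep turns before $T'$, so $-42\le w\le43$ there. For small $\varepsilon$, $|w|\le50$ up to and including any finite $T$. By (F1), $T=\infty$. ∎

**Proposition 1.** *Fix an arm with $c<\lambda\pi$, a discount rate $r\ge0$ and $n\ge1$. Let $F:\Delta\to\mathbb R^n$ be continuous, let $Q\subsetneq\Delta$ be closed and possibly empty, and let $\eta>0$. There are a unit of time and a nonempty open set of finite menus, on two good states and $n+1$ bad states, such that for every menu in the set, every admissible prior and every optimal policy:*

*(i) for all $t\le t'<T$,*
$$\Big\|x(t')-x(t)-\int_t^{t'}F(q(s))\,ds\Big\|\le\eta\,(1+t'-t);$$

*(ii) if $q(t)\in Q$, the agent quits by time $t+\eta$;*

*(iii) if $q(t)$ is at distance at least $\eta$ from $Q$ for all $t<T$, the policy is perpetual and $1/2<\gamma<4/5$ throughout.*

*Proof.* The claim is stronger for smaller $\eta$, so assume that some point of $\Delta$ is at distance at least $\eta$ from $Q$. Choose $\eta'\le\min\{1,\eta/2\}$ such that $\sqrt{2\eta'}<\eta/2$ and $F$ varies by at most $\eta/2$ over distances up to $\sqrt{2\eta'}$. Take as anchors a finite $\sqrt{\eta'}$-net of $\Delta$, with $v^s=F(q^s)$. Let the exits be the anchors within $\eta/2$ of $Q$.

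An $\eta'$-near anchor lies within $\sqrt{2\eta'}$ of $q$. Its velocity is therefore within $\eta/2$ of $F(q)$. It is an exit if $q\in Q$, and it is working if $q$ is at distance at least $\eta$ from $Q$. Apply Lemma 5 with $\eta'$. ∎

The bound in (i) does not depend on the starting date $t$, so it also controls the long run.

**Corollary 1.** *Let a $C^1$ differential equation on $\mathbb R^n$ have a compact asymptotically stable set $\mathcal A$, and fix $\eta,\bar t>0$. On $n+3$ states there are a unit of time and nonempty open sets of menus and priors for which every optimal policy is perpetual, $x(t)$ stays within $\eta$ of $\mathcal A$ forever, and on every interval of length $\bar t$ it stays within $\eta$ of a solution.*

*Proof.* Cut off the vector field smoothly outside a large ball. It is then Lipschitz in $x$ and defines a continuous $F$ on $\Delta$. Choose $\eta_1<\eta$ and $t^*\ge\bar t$ so that solutions starting within $\eta_1$ of $\mathcal A$ stay within $\eta/2$ of it and are within $\eta_1/2$ of it at time $t^*$. Apply Proposition 1 with $Q$ empty and a small tolerance. By Gronwall's inequality, on every interval of length $t^*$ the path $x$ stays within $\eta_1/2$ of the solution with the same starting point. Start within $\eta_1$ of $\mathcal A$ and use induction over successive intervals. ∎

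An attracting periodic orbit in the plane gives an open set of five-state problems in which the agent never quits and her no-news belief never converges. The global attractor of the Lorenz equations gives the six-state example mentioned in the introduction. There is no conflict with the martingale convergence theorem, since success or news arrives with probability one.

## 4. Extensions

### 4.1. Whether the agent ever quits

Now let the product have $n$ binary features. A state specifies whether the arm is good, a bit $\omega$, and a feature vector $\xi\in\{0,1\}^n$. Under the prior these $n+2$ variables are independent. Let $q_i$ be the probability that $\xi_i=1$ and $x_i$ its log odds. Let $\zeta$ be the probability that $\omega=1$. Define $w,z,\chi$ and admissibility as before. Anchors now lie in $[0,1]^n$.

Here the sweep can be stopped completely, so errors accumulate only when $q$ moves. The price is that the menu must be specified exactly.

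**Lemma 6.** *For every plan and $\eta\in(0,1]$ there is a menu for which Lemma 5 holds at all admissible independent priors, with the bound in (i) replaced by*
$$\int_t^{t'}\|\dot x-v\|\le\eta\big(1+\operatorname{len}(t,t')\big).\tag{8}$$
*If $c,\lambda,r$, the plan and $\eta$ are rational, the menu can be taken rational.*

*Proof.* In (2) put $y_{\theta j}=b_j-(f_j\mathbf 1_{\mathcal G}+g_j\omega)/100-v_j\cdot\xi$, with no perturbation. The variables remain independent, and $\dot x=v_j$, $\dot z=g_j$, $\dot w=f_j$ exactly. The proof of Lemma 2 gives the score $\ell_j(\chi)-v_j\cdot q-g_j\zeta/100$.

Use the design of Section 3.2.1 with two changes. Replace the weights $1-\chi$ and $\chi$ on the last two terms of (5) by $1$, and give slow tests $f=g=0$. The bounds (6) then hold with $0$ in place of $\nu$. The second change alters scores by at most $h/200$, which fits between the tolerances $h/8$ and $h/4$ in Lemma 3(ii). Lemma 3(iii) no longer applies to slow tests, but these move neither $w$ nor $z$, so Lemma 4 is unaffected.

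In the proof of Lemma 5, slow tests now cannot carry $w$ across a level. Each window meets at most three half-cycles, and the last term of (7) disappears. So does the $O(\varepsilon)$ error in $\dot x$. This gives (8), and (ii) and (iii) follow as before. Finally, $\chi_s$ and the turn thresholds $\zeta^\circ$ matter only through strict inequalities, so they can be replaced by nearby rationals. All other constants can be chosen rational. ∎

A *two-counter machine* has finitely many instructions and two nonnegative integer counters. The next instruction depends on the current one and on which counters are zero. On entering instruction $\iota$, the machine adds $e_i(\iota)\in\{-1,0,1\}$ to counter $i$, never making it negative. On input $N$ it starts at instruction $\iota_0$ with counters $(N,0)$. It halts if it enters a designated instruction other than $\iota_0$, which leads to itself and adds nothing. There is such a machine whose set of halting inputs is undecidable (Minsky, 1967).

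Take the vertices of $[0,1]^n$ as anchors. Then $D_s(q)$ is the sum of $|2q_i-1|$ over the coordinates in which $s$ is on the opposite side of $1/2$ from $q$. Hence, for $\eta<0.4$,
$$\text{every }\eta\text{-near vertex has }s_i=1\text{ if }x_i\ge1,\text{ and }s_i=0\text{ if }x_i\le-1.\tag{9}$$
The next lemma is proved in the appendix.

**Lemma 7.** *For every two-counter machine there are a dimension $n$, integer velocities for the vertices, a set of halting coordinates, and computable points $x^N\in\mathbb Z^n$ with the following property. Let $x$ be a Lipschitz path on $[0,T)$ with $\|x(0)-x^N\|\le1$ that satisfies (8) for $\eta=1/(2000n)$, with $v(t)$ a convex combination of the velocities of $\eta$-near vertices. If the machine does not halt on $N$, all halting coordinates stay at or below $-2$. If it halts and $T=\infty$, some halting coordinate exceeds $1$ at some time.*

**Proposition 2.** *Fix rational $c,\lambda,\pi,r$ with $c<\lambda\pi$. For every two-counter machine there are a finite state space, a finite rational menu and a computable sequence of rational priors $p^N$ such that:*

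*(i) if the machine halts on $N$, every optimal policy at $p^N$ quits in finite time;*

*(ii) otherwise every optimal policy at $p^N$ is perpetual.*

*In particular, for one fixed menu, no algorithm decides from a rational prior whether a perpetual policy is optimal.*

*Proof.* Take the plan of Lemma 7, with exits at the vertices that have a $1$ in some halting coordinate, and apply Lemma 6. Let $p^N$ have $\gamma=2/3$, $\zeta=0.51$, and feature odds that are powers of $2$ with logarithms within $1$ of $x^N$.

If the machine does not halt, no exit is ever near, by Lemma 7 and (9). So $T=\infty$. If it halts and $T=\infty$, then at some time all near anchors are exits, which forces $T<\infty$, a contradiction. ∎

The usefulness of information is undecidable too. If the machine does not halt, deep turns are never used at $p^N$. If it halts, every optimal policy uses them, by Lemma 4(iii) and (F1). An optimal policy exists for the menu without them, so removing these tests lowers the agent's value exactly when the machine halts.

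### 4.2. One-sided information

Return to calendar time, with an arbitrary finite state space and menu. A test is *positive* if it never brings news in bad states, and *negative* if it never does so in good states. Let $\hat a_{\theta j}=a_{\theta j}/(c+k_j)$ for $j=0,\dots,J$. Call a belief *least favorable* if it minimizes $\max_j\sum_\theta\mu_\theta\hat a_{\theta j}$. This is nature's problem in a zero-sum game of the kind used by Chernoff (1959).

**Proposition 3.** *If all tests are positive, every optimal policy quits in finite time. If all tests are negative, then along every perpetual optimal policy the no-news belief converges to a least favorable belief.*

*Proof.* With positive tests the log odds of $\mathcal G$ fall at rate at least $\lambda$, and Lemma 1(ii) applies.

With negative tests, all perpetual policies earn the same expected discounted prize. A perpetual optimal policy therefore minimizes expected discounted spending among them, from every date. Let $t$ now denote cumulative undiscounted spending. Rates become $\hat a$, and attention is replaced by spending shares. Put $P=\sum_\theta p_\theta S_\theta$ and $W(t)=\int_t^\infty P$, so that $W/P$ is the continuation cost.

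Let $\phi$ be the value of the game. It is positive, since otherwise some row of $\hat a$ vanishes and $W=\infty$. The constant maximin mixture costs at most $1/\phi$, so $\phi W\le P$. Also $P\le(\max\hat a)W$. Since
$$(e^{\phi t}W)'=-e^{\phi t}(P-\phi W)\le0,$$
$e^{\phi t}W$ converges and $e^{\phi t}P$ is bounded. The function $e^{\phi t}(P-\phi W)$ is nonnegative, integrable and Lipschitz, so it tends to zero. Hence $e^{\phi t}P$ converges.

For any least favorable $\mu^*$, the quantity
$$\sum_\theta\mu^*_\theta\log\big(e^{\phi t}p_\theta S_\theta\big)=\log(e^{\phi t}P)+\sum_\theta\mu^*_\theta\log\mu_\theta(t)$$
is nondecreasing. So $e^{\phi t}P$ has a positive limit, $W/P\to1/\phi$, and $\sum_\theta\mu_\theta^*\log\mu_\theta(t)$ converges.

Let $\bar\mu$ be a limit point of the belief. Suppose $\sum_\theta\bar\mu_\theta\hat a_{\theta j}>\phi$ for some $j$. Spending a small amount $s$ on $j$ and then using the maximin mixture costs at most $s+\sum_\theta\mu_\theta e^{-s\hat a_{\theta j}}/\phi$. This is uniformly below $1/\phi$ near $\bar\mu$, a contradiction. So $\bar\mu$ is least favorable. Taking $\mu^*=\bar\mu$, the relative entropy $\sum_\theta\bar\mu_\theta\log(\bar\mu_\theta/\mu_\theta(t))$ converges, and it tends to zero along a subsequence. Thus $\mu(t)\to\bar\mu$. ∎

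With two states, $r=0$ and one negative test of cost $k$ and rate $\alpha>\lambda$, the least favorable belief is $(c/\lambda)/(c/\lambda+k/\alpha)$. This is the stationary belief found by DLS.

## 5. Discussion

Once there are several states and tests can bring both kinds of news, predictions about the course of research must rest on restrictions on the testing technology. Conclusive news, a single arm and Bayesian optimality do not supply them. One-sidedness is one restriction that does.

The results have limits. Proposition 1 is an approximation. It does not assert that the optimal dynamics are exactly chaotic, and the number of tests grows with the accuracy required. Its time scale is slow, so it concerns the structure of optimal plans more than the typical realized history. Proposition 2 is exact, but I do not claim that it survives perturbation of the news rates, and it does not preclude computing approximately optimal policies.

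Two questions remain. One is whether arbitrary dynamics arise in menus that contain positive tests and negative tests but no test that is both. The other is whether the two auxiliary coordinates, $w$ and $z$, are both necessary.

## Appendix

**Proof of Lemma 1.** Extend each policy arbitrarily beyond $T$. Along a subsequence of a minimizing sequence, $T$ converges in $[0,\infty]$ and $u$ converges weakly on bounded intervals. Then $S_\theta$ converges locally uniformly. Since all terms in (1) are nonnegative, regret is lower semicontinuous under this convergence, and the limit is optimal. Its regrets are finite and its continuations are optimal, because $p_\theta S_\theta>0$.

(i) Fix $t_1<T$. On $[0,t_1]$ replace $u$ by $\tilde u=u+s(\hat u-u)$, where $0<s<1$, $\hat u\ge0$ and $\sum_j\hat u_j\le1$. The entries of $\tilde u$ may sum to less than one. However, a change of clock turns it into a feasible policy with the same value of (1). Let $\tilde S_\theta$ correspond to $\tilde u$. Using $\dot R_\theta=(a_\theta\cdot u)R_\theta-C_\theta\cdot u$ and integrating the derivative of $\tilde S_\theta R_\theta$, the change in expected regret is
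$$s\int_0^{t_1}\sum_\theta p_\theta\tilde S_\theta\,\big(C_\theta-R_\theta(t)a_\theta\big)\cdot(\hat u-u)\,dt\ \ge\ 0.$$
Divide by $s$ and let $s\to0$. Since $\hat u$ is arbitrary, $\psi\cdot u=\min\{0,\min_j\psi_j\}$ almost everywhere. As $\sum_ju_j=1$, the claim follows.

(ii) Continuing for a duration $s\in(0,\infty]$ pays at most $L(1-e^{-\bar as})$ in a good state and at most $-c(1-e^{-\bar as})/\bar a$ in a bad one. Before $T$ the expected payoff must be nonnegative. ∎

**Proof of Lemma 7.** The counters are stored as ratios of geometrically growing quantities, so that bounded errors do no harm.

*Coordinates.* There is a *vessel* $(\iota,k)$ for each instruction $\iota$ and each *color* $k\in\{1,\dots,6\}$, read modulo $6$. Colors $1,4$ belong to counter 1, colors $2,5$ to counter 2, and colors $3,6$ to the *unit*. There are also two *gauges*, one for each counter. The halting coordinates are the vessels of the halting instruction.

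At a vertex, a vessel is *full* if its coordinate is $1$. The *successor* of $(\iota,k)$ is $(\iota,k+1)$ if $k\notin\{3,6\}$. Otherwise it is $(\iota',k+1)$, where $\iota'$ is the instruction that follows $\iota$ when the zero counters are those whose gauge coordinate is $0$. The *gain* of a unit vessel is $64$. The gain of a counter-$i$ vessel of instruction $\iota$ is $64\cdot4^{e_i(\iota)}$.

*Velocities.* There are two kinds of active vertex.

- *Priming.* Exactly three vessels $V_1,V_2,V_3$ are full, with consecutive colors in that order. They and the gauges have velocity $0$. The successor of $V_3$ has velocity $1$, and all other vessels have velocity $-1$.
- *Pouring.* Exactly four vessels $V_1,\dots,V_4$ are full, with consecutive colors in that order. $V_4$ rises at its gain, $V_2$ and $V_3$ have velocity $0$, and all other vessels, including $V_1$, have velocity $-1$. If $V_4$ belongs to counter $i$, gauge $i$ rises at the same rate as $V_4$ and the other gauge is constant. If $V_4$ is a unit vessel, both gauges fall at rate $128$.

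All other vertices have velocity $0$. Speeds are at most $256$.

*Errors.* Let $E=\int_t^{t'}\|\dot x-v\|$. Suppose that each coordinate of $v$ keeps a weak sign on $[t,t']$, or that $t'-t\le5$. Since $dq_i/dx_i\le1/4$, the variation of each $q_i$ is at most $1+E/2$ in the first case and $320+E/4$ in the second. Then (8) gives $E\le\eta\big(1+n(320+E/2)\big)$, and so
$$E<1/2.\tag{10}$$
Below, $O(1)$ denotes a quantity bounded by an absolute constant, and $\Lambda$ is a sufficiently large absolute integer.

*One transfer.* Suppose that vessels $V_1,V_2,V_3$ of consecutive colors have coordinates $x(V_k)\ge\Lambda/2$, and that all other vessels are at or below $-3$. If $V_3$ is a unit vessel, suppose also that both gauges have absolute value at least $\Lambda/12$. By (9), all near vertices agree on the successor $V_4$ of $V_3$. Call the vessels other than $V_1,\dots,V_4$ *idle*, and let $X$ be the initial value of $x(V_1)$.

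Unless interrupted by $T$, the path goes through three stages. In each we use (9) up to the first time one of the coordinates treated as having a known sign enters $(-1,1)$. The estimates show that this does not happen within the stage.

Stage 1 lasts until $x(V_4)=2$. Near vertices either prime $V_4$ or pour into it. Each coordinate of $v$ keeps a weak sign, so (10) applies. The velocity of $V_4$ is at least $1$, so the stage ends. Pouring has positive weight only after $x(V_4)$ first reaches $-1$, and the stage ends within $3.5$ of that time. Hence $V_1,V_2,V_3$ and the gauges change by $O(1)$, and idle vessels stay below $-2.5$.

Stage 2 lasts until $x(V_1)=1$. All near vertices pour, and (10) applies. The stage lasts $X+O(1)$. During it $x(V_4)\ge3/2$, $V_2$ and $V_3$ change by less than $1/2$, and idle vessels stay below $-2$ minus the elapsed time.

Stage 3 lasts until $x(V_1)=-3$. Near vertices either pour or prime a successor of $V_4$. That successor has a different color from $V_1$, so $V_1$ has velocity $-1$ in both cases. By (10) the stage ends within $4.5$. All coordinates change by $O(1)$, and idle vessels stay far below $-3$.

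At the end, $x(V_4)$ equals its gain times $X$, plus $O(1)$. Vessels $V_2$ and $V_3$ have changed by $O(1)$, and all other vessels are at or below $-3$. Each gauge has changed by its pouring velocity times $X$, plus $O(1)$. Idle vessels never exceeded $-2$.

*The run.* Three transfers make one step of the machine. At the end of a step, let $X_1,X_2,U$ be the coordinates of the three positive vessels, $Y_1,Y_2$ those of the gauges, and $N_1,N_2$ the machine's counters. Define $x^N$ by giving $(\iota_0,1),(\iota_0,2),(\iota_0,3)$ the values $X_1=4^N\Lambda$, $X_2=\Lambda$ and $U=\Lambda$. Set $Y_i=X_i-2U$ and put all other vessels at $-4$.

I claim that after $k$ steps the positive vessels belong to the machine's current instruction, each is at least $15^k(\Lambda-1)$, and
$$0.9\le\frac{X_i}{4^{N_i}U}\le1.1,\qquad|Y_i-(X_i-2U)|\le X_i/4.\tag{11}$$
This holds at $k=0$. Given (11), $Y_i\le-X_i/2$ if $N_i=0$, and $Y_i\ge X_i/6$ if $N_i>0$. In both cases $|Y_i|\le1.5X_i$. The next three transfers therefore fill the vessels of the correct next instruction $\iota'$, and give
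$$X_i'=64\cdot4^{e_i(\iota')}X_i+O(1),\qquad U'=64U+O(1),\qquad Y_i'=Y_i+X_i'-2U'+O(1).$$
Each vessel value grows by a factor of at least $15$. Hence $|Y_i|\le X_i'/10$, and the second inequality in (11) is preserved. The ratio in the first is multiplied by $1+O(1)/(15^k\Lambda)$. These errors are summable, so for large $\Lambda$ the first inequality holds at every step. This proves the claim.

Vessels of instructions that the machine never enters are always idle, so they stay at or below $-2$. If the machine halts and $T=\infty$, a vessel of the halting instruction is eventually filled. ∎
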